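\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}\xspace}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}\xspace}
\newcommand{\ALCOI}{\ensuremath{\mathcal{ALCOI}}\xspace}
\newcommand{\ALCOQ}{\ensuremath{\mathcal{ALCOQ}}\xspace}
\newcommand{\hmso}{\ensuremath{\mathrm{MSO}_{\mathrm{hom}}}\xspace}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Jj}{\mathcal{J}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\fentails}{\models_{\mathsf{fin}}}
\newcommand{\Ind}{\mathsf{ind}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\dwn}{\mathsf{down}}
\newcommand{\ptr}{\mathsf{ptr}}
\newcommand{\White}{\mathsf{White}}
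\newcommand{\Black}{\mathsf{Black}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\Tp}{\mathsf{Tp}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\entry}{\mathsf{entry}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\unr}{\mathsf{unr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On Finite Entailment of Homomorphism-Closed MSO Queries:\\
Undecidability in \EL and a Dichotomy for \ALCOQ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many non-local query languages used with ontologies, from conjunctive
queries with transitive closure to nested monadically defined queries, are
closed under homomorphisms and expressible in monadic second-order logic
(MSO). Over unrestricted models, these two features alone make entailment
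decidable for \ALCOQ knowledge bases. We show that over \emph{finite} models
they do not: there is a fixed homomorphism-closed MSO query whose finite
entailment over \EL knowledge bases is undecidable. We also prove that over
a fixed \ALCOQ knowledge base, finite entailment of homomorphism-closed MSO
queries is decidable exactly when finite counter-models of bounded treewidth
suffice. This condition can be tested effectively, and two unqualified
existential restrictions are enough to violate it.
\end{abstract}

%=====================================================================
\section{Introduction}

A query is entailed by a description logic (DL) knowledge base if it holds
in all its models. When the models stand for databases, only the finite ones
should count. For \emph{non-local} queries, which follow paths of unbounded
length, this changes the answers even under very simple ontologies. If each
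element has a successor, then all finite models contain a cycle, while some
infinite models do not.

Decidability of finite entailment of non-local queries has been established
one language at a time. Gogacz et al.~\cite{GGGIM20} did it for unions of
conjunctive queries with transitive closure, over \ALCOI and \ALCOQ extended
with transitive closure. Other results cover transitive
relations~\cite{DK19}, unions of conjunctive regular path queries over
\ALC~\cite{GGIM22}, further combinations of path queries with inverses or
counting~\cite{GGIM24}, and a fragment of propositional dynamic logic with
loops~\cite{BS26}. Each of these needs its own way of making counter-models
finite. For unrestricted entailment, mere decidability has a uniform
explanation. If a query is closed under homomorphisms, then its
counter-models can be unravelled into forests, and if it is definable in
monadic second-order logic (MSO), then Rabin's theorem tells whether such a
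forest exists. Feller et al.~\cite{FLOR} have developed this reasoning into
a general framework based on counter-models of finite width, explicitly
setting finite models aside.

In this paper we ask whether finite entailment has a uniform explanation of
the same kind. The results above make this plausible. Their algorithms work
with tree-like structures, and in~\cite{GGGIM20,GGIM22} even the complexity
turns out to be the same as over unrestricted models.

The answer is negative. We construct a single homomorphism-closed MSO query
whose finite entailment is undecidable over \EL knowledge bases, and hence
in both logics of~\cite{GGGIM20}. We then fix the knowledge base, let the
query vary, and classify all \ALCOQ knowledge bases. Either finite
counter-models of bounded treewidth suffice, in which case Courcelle's
theorem gives an algorithm, or the problem is undecidable. Which case holds
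can be computed. For example, ``everybody has at least two parents'' is on
the decidable side, and ``everybody has a mother and a father'' is on the
undecidable one.

Earlier undecidability results rest on features that are absent here.
Rudolph~\cite{Rudolph16} combines nominals, inverse roles and functionality.
Marcinkowski and Ostropolski-Nalewaja~\cite{MO25} use a lightweight DL, but
their queries contain inequalities or negation, and unrestricted entailment
is undecidable as well. Our classification resembles Seese's
theorem~\cite{Seese91}, by which a class of graphs has bounded treewidth if
its MSO theory with edge quantifiers is decidable. That theorem cannot be
applied directly, because a sentence saying that no grid minor carries a
halting computation is not closed under homomorphisms. Closure under
homomorphisms is a strong restriction on MSO~\cite{BKR21}. In particular, a
query can never force a counter-model to close a given square, since the
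square can be opened in a finite cover. We note that our query is built for
the purpose. We do not claim that it is expressible in Datalog, or in
universal second-order logic as the queries of~\cite{FLOR} are, and our
results do not imply undecidability for any of the usual path query
languages.

The proof exploits the fact that a finite graph of large minimum degree has
a highly connected part. We let models spell out a computation in unary, and
the query looks for a wrong step. In the tree-like parts of a model, MSO
cannot recognize wrong steps. In a highly connected part it can, because
disjoint paths certify that two sets have the same size. The difficulty is
that homomorphisms do not preserve high connectivity. We overcome it with
\emph{traps}, which are configurations of wrong steps that are preserved by
homomorphisms, are highly connected when minimal, and cannot be avoided in
finite models unless the computation halts. The connectivity argument
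follows an idea going back to Mader~\cite{Mader72}, in the form with a small
boundary used by Penev, Thomass\'e and Trotignon~\cite{PTT16}. To dispense
with disjunction in the ontology we quantify universally over colourings, as
in the translation of ontology-mediated queries into monadic disjunctive
Datalog~\cite{BCLW14}.

%=====================================================================
\section{Preliminaries}

\subsection{Description Logics}

We use concept names $A$, role names $r$, and individual names $o$.
\emph{\ALCOQ-concepts} are given by
\[
  C,D ::= \top \mid A \mid \{o\} \mid \neg C \mid C\sqcap D
  \mid ({\geq}\,n\ r.C)\,, \qquad n\geq 1\,,
\]
and $\exists r.C$ stands for $({\geq}\,1\ r.C)$. In \ALC there are no
nominals $\{o\}$ and $n$ is always $1$. In \EL there is no negation either.
A \emph{knowledge base (KB)} $\Kk=(\Tt,\Aa)$ consists of a finite set $\Tt$
of \emph{concept inclusions (CIs)} $C\sqsubseteq D$, called the \emph{TBox},
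and a finite non-empty set $\Aa$ of assertions $A(o)$ and $r(o,o')$, called
the \emph{ABox}. We write $\Ind(\Kk)$ for the set of individuals in $\Kk$.

\subsection{Interpretations}

Interpretations $\Ii=(\Delta^\Ii,\cdot^\Ii)$ and models are defined as
usual~\cite{DLBook}, with each individual of the KB denoting itself. All
other elements are \emph{anonymous}. If $(d,e)\in r^\Ii$, then $(d,e)$ is an
\emph{$r$-edge} and $e$ is an \emph{$r$-successor} of $d$. We omit $r$ when
any role name will do. A \emph{homomorphism} $h:\Ii\to\Jj$ is a function
from $\Delta^\Ii$ to $\Delta^\Jj$ that preserves concept names and role
names and fixes the individuals of the KB under consideration, if there is
one. If the inclusion map is a homomorphism, $\Ii$ is a
\emph{sub-interpretation} of $\Jj$. The \emph{treewidth} of $\Ii$ is that of
the undirected graph formed by its edges.

\subsection{Queries and Finite Entailment}

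MSO extends first-order logic with quantification over sets of elements. An
\emph{\hmso query} is an MSO sentence $Q$ such that for all finite $\Ii$ and
$\Jj$, if $\Ii\models Q$ and $\Ii$ has a homomorphism to $\Jj$, then
$\Jj\models Q$. A query posed to $\Kk$ may mention no individuals outside
$\Ind(\Kk)$. An infinite interpretation \emph{satisfies} $Q$ if one of its
finite sub-interpretations does. Conjunctive queries with transitive
closure, conjunctive two-way regular path queries, monadic disjunctive
Datalog, and nested monadically defined queries~\cite{RK13} all define
\hmso queries, and for them this convention gives the standard semantics.

A \emph{counter-model} is a model of $\Kk$ that does not satisfy $Q$. We
write $\Kk\models Q$ if there is no counter-model, and $\Kk\fentails Q$ if
there is no finite one. The latter relation, \emph{finite entailment}, is in
$\Pi^0_1$, as finite interpretations can be enumerated. When the query is
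part of the input, an algorithm only needs to be correct on sentences that
are \hmso queries, and a reduction must produce only such sentences.

\subsection{Classical Results}

Besides the theorems of Menger and Hall~\cite{Diestel}, we rely on three
facts. A list of positive fractions $p_1/q_1,\dots,p_\ell/q_\ell$ in lowest
terms defines a partial function on positive integers by $f(n)=np_i/q_i$,
where $i$ is least such that $q_i$ divides $n$. The \emph{orbit} of $n$ is
the sequence $n,f(n),f(f(n)),\dots$, continued as long as it is defined.
Such functions simulate register machines, which gives the following.

\begin{fact}[Conway~\cite{Conway87}]\label{fact:conway}
There is a list of fractions for which the set of numbers with an infinite
orbit is $\Pi^0_1$-complete.
\end{fact}

We fix this list and its function $f$. Call $n$ \emph{admissible} if all
numbers in its orbit are at least $6$. If $p\geq 7$ is a prime dividing no
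$q_i$, then the orbit of $pn$ is the orbit of $n$ multiplied by $p$. Hence
the hardness in Fact~\ref{fact:conway} holds for admissible inputs.

\begin{fact}[Rabin~\cite{Rabin69}, see~\cite{Thomas97}]\label{fact:rabin}
Consider possibly infinite ordered trees with a given bound on branching and
a given finite set of labels. It is decidable whether an MSO sentence holds
in some such tree. If it does, then it holds in one with finitely many
non-isomorphic subtrees. Finiteness of sets of nodes is MSO-definable in
these trees.
\end{fact}

\begin{fact}[Courcelle~\cite{Courcelle90}]\label{fact:courcelle}
Given $k$ and an MSO sentence, it is decidable whether the sentence holds in
some finite interpretation of treewidth at most $k$.
\end{fact}

%=====================================================================
\section{Plan of Attack}

Unrestricted entailment of \hmso queries over \ALCOQ KBs is decidable; we
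recall the standard argument in Section~\ref{sec:carriers}. Our first
theorem shows that this fails in the finite.

\begin{theorem}\label{thm:query}
There is an \hmso query $Q_*$ such that deciding $\Kk\fentails Q_*$ for a
given \EL KB $\Kk$ is $\Pi^0_1$-complete. Hardness holds for KBs that have a
single assertion, use only CIs $A\sqsubseteq B$ and
$A\sqsubseteq\exists r.B$ with $A,B$ concept names or $\top$, and satisfy
$\Kk\not\models Q_*$.
\end{theorem}

In particular, it is undecidable whether the finite and the unrestricted
semantics agree on $Q_*$ for a given \EL KB. The second theorem identifies
the KBs for which a uniform algorithm does exist.

\begin{theorem}\label{thm:kb}
For each \ALCOQ KB $\Kk$, the following are equivalent.
\begin{enumerate}
\item It is decidable whether $\Kk\fentails Q$ for a given \hmso query $Q$.
\item There is a number $k$ such that each finite model of $\Kk$ receives a
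homomorphism from a finite model of $\Kk$ of treewidth at most $k$.
\end{enumerate}
Given $\Kk$, one can decide whether these conditions hold. If they fail, the
problem in condition~1 is $\Pi^0_1$-complete.
\end{theorem}

Condition~2 says precisely that finite counter-models of treewidth at most
$k$ suffice for all \hmso queries, because having no homomorphism to a given
finite interpretation is itself an \hmso query. With the ABox $\{A(o)\}$,
the condition holds for the TBox $\{\top\sqsubseteq({\geq}\,2\ r.\top)\}$
and fails for
$\{\top\sqsubseteq\exists r.\top,\ \top\sqsubseteq\exists s.\top\}$. The
proofs take four steps.

\medskip\noindent{\bf I.}
In Section~\ref{sec:traps} we represent orbits of $f$ in interpretations
and define traps. The definition refers freely to cardinalities, which makes
it easy to check that traps are preserved by homomorphisms.

\smallskip\noindent{\bf II.}
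In Section~\ref{sec:mso} we eliminate the cardinalities. A minimal trap is
so well connected that all the comparisons it involves are witnessed by
disjoint paths. This yields the query $Q_*$.

\smallskip\noindent{\bf III.}
In Section~\ref{sec:forcing} we give \EL KBs whose finite models can avoid
traps only if a given orbit is finite. This proves Theorem~\ref{thm:query}.
It also gives undecidability for the fixed TBox stating that three roles are
total.

\smallskip\noindent{\bf IV.}
In Section~\ref{sec:kbs} we study the minimal forests that receive a
homomorphism from a model of $\Kk$. If none of them keeps branching, we
bound the treewidth. Otherwise, $\Kk$ simulates three total roles. This
proves Theorem~\ref{thm:kb}.

%=====================================================================
\section{Detecting Faults}\label{sec:traps}

We use three role names, $\nxt$, $\dwn$, and $\ptr$. In a \emph{coloured
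interpretation} each element is either white or black, and homomorphisms
between coloured interpretations preserve colours.

The intended picture is the following. A number $n$ is a $\nxt$-path of $n$
white elements, followed by a black one. Each of these $n$ elements has a
$\dwn$-edge to its own copy of the number $f(n)$, so an orbit is laid out as
a tree. Each element of this tree also has a $\ptr$-edge to the top of such
a tree, and different elements of one tree point to different trees. The
definitions below recover this picture in an arbitrary coloured
interpretation.

\subsection{Numerals and Clusters}

\begin{definition}[numerals]
A \emph{step} is a $\nxt$-edge or a $\dwn$-edge between white elements. A
\emph{segment} of length $m$ is a sequence $x_1,\dots,x_m$ of white elements
in which each $(x_i,x_{i+1})$ is a $\nxt$-edge. It is \emph{closed} if $x_m$
has a black $\nxt$-successor. A \emph{numeral} of value $m\geq1$ is a closed
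segment of length $m$ whose first element has an incoming $\dwn$-edge or
$\ptr$-edge.
\end{definition}

An element $z$ \emph{hangs from} a white element $x$ if $z=x$ or there is a
path of steps from $x$ to $z$ that begins with a $\dwn$-edge. Elements $z$
and $z'$ are \emph{apart} if there are a segment $x_1,\dots,x_m$ and indices
$i\neq j$ such that $z$ hangs from $x_i$ and $z'$ hangs from $x_j$. Being
apart is our substitute for being different. Unlike inequality, it is
preserved by homomorphisms.

\begin{definition}[clusters]
\emph{Clusters} are the classes of the least equivalence relation that
relates the two ends of each step, and any two $\ptr$-successors of the same
white element. A \emph{pointer} is a white element that has a
$\ptr$-successor. Its \emph{target} is the cluster containing its
$\ptr$-successors. A coloured interpretation is \emph{tidy} if it has no
directed cycle of steps, and pointers that are apart always have different
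targets.
\end{definition}

Note that in a tidy interpretation no pointer is apart from itself.

\subsection{Traps}

\begin{definition}[faults and fans]
A \emph{fault of order $n$} in a cluster $C$ consists of a numeral
$x_1,\dots,x_n$ in $C$ with $f(n)$ defined, a $\dwn$-successor $y$ of some
$x_i$, and a segment $y_1,\dots,y_m$, such that
$x_1,\dots,x_n,y_1,\dots,y_m$ are pointers and one of the following holds:
\begin{itemize}
\item $m=0$ and $y$ is black;
\item $0<m<f(n)$, $y_1=y$, and the segment $y_1,\dots,y_m$ is closed;
\item $m=f(n)+1$ and $y_1=y$.
\end{itemize}
A \emph{fan of order $n$} in $C$ is a set of $n$ pointers in $C$ that are
pairwise apart. The \emph{targets} of a fault or a fan are the targets of
the pointers listed in it.
\end{definition}

All pointers of a fault in $C$ belong to $C$. In a tidy interpretation, each
fault and each fan of order $n$ has at least $n$ different targets.

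\begin{definition}[traps]\label{def:trap}
Let $n\geq 6$. A \emph{trap of order $n$} in a finite tidy interpretation is
a pair $(W,S)$ of disjoint sets of clusters, with $W\neq\emptyset$ and
$|S|\leq n/3$, such that $W$ can be linearly ordered so that each $C\in W$
contains
\begin{itemize}
\item a fault of order $n$ with all targets in $W\cup S$, or
\item a fan of order $n$ each of whose targets is in $S$ or precedes $C$ in
$W$.
\end{itemize}
We call such a fault or fan a \emph{certificate} for $C$. A finite coloured
interpretation is \emph{bad} if it is not tidy, or it is tidy and has a trap
of some order.
\end{definition}

The set $S$ provides the slack needed to cut a trap down to a highly
connected one. Fans allow a trap to include clusters without faults, as long
as they lead to faults in many ways.

\begin{lemma}\label{lem:hom}
Let $h:\Ii\to\Jj$ be a homomorphism between finite coloured
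interpretations. If $\Ii$ is bad, then so is $\Jj$.
\end{lemma}

\begin{proof}
The map $h$ preserves steps, numerals, pointers, being apart, and faults of
each order. It maps each cluster $C$ into a single cluster, which we denote
by $h(C)$. If a pointer $x$ has target $C$, then $h(x)$ has target $h(C)$.

We may assume that $\Jj$ is tidy. Then $\Ii$ is tidy too, so it has a trap
$(W,S)$ of some order $n$. Moreover, $h$ maps fans of order $n$ to fans of
order $n$, because pointers that are apart in $\Jj$ are different. Let
$S'=h(S)$ and $W'=h(W)\setminus S'$. The image of any certificate has at
least $n$ targets, all in $W'\cup S'$. As $|S'|\leq n/3$, the set $W'$ is
non-empty.

Order the clusters of $W'$ by their earliest preimages in $W$. Take
$C'\in W'$, its earliest preimage $C$, and a certificate for $C$. If it is a
fault, its image is a certificate for $C'$. If it is a fan, each of its
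targets $D$ is in $S$ or precedes $C$. Then $h(D)$ is in $S'$ or precedes
$C'$, so again the image is a certificate for $C'$. Thus $(W',S')$ is a trap
in $\Jj$.
\end{proof}

%=====================================================================
\section{Eliminating Counting}\label{sec:mso}

We now show that being bad is definable in MSO. Our sentence will not
recognize all traps, but it will find one whenever one exists.

\subsection{Comparing Sets by Disjoint Paths}

The \emph{cluster graph} of a finite coloured interpretation is the
undirected multigraph that has the clusters as vertices and the pointers as
edges. A pointer joins its own cluster with its target. Sets $X,Y$ of
clusters are \emph{linked} if there is a set $E$ of pointers such that, in
the subgraph with all vertices and the edges from $E$, each connected
component that meets $X\cup Y$ contains exactly one member of $X$ and
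exactly one member of $Y$. Linked sets have the same size. Conversely, if
$|X|=|Y|$ and there are $|X|$ vertex-disjoint paths from $X$ to $Y$, trivial
paths allowed, then $X$ and $Y$ are linked.

We write $X\approx Y$ if there are partitions $X_1,\dots,X_{16}$ of $X$ and
$Y_1,\dots,Y_{16}$ of $Y$ into possibly empty parts, and sets $X_i',Y_i'$ of
clusters, such that for each $i$ the three pairs $(X_i,X_i')$,
$(X_i',Y_i')$, and $(Y_i',Y_i)$ are linked. Clearly, $X\approx Y$ implies
$|X|=|Y|$. In a minimal trap the converse holds for all sets that matter.

\begin{lemma}\label{lem:connected}
If a finite tidy interpretation has a trap of order $n$, then it has a trap
$(W,S)$ of order $n$ such that $X\approx Y$ for all $X,Y\subseteq W\cup S$
with $|X|=|Y|\leq n$.
\end{lemma}

\begin{proof}
Take a trap $(W,S)$ of order $n$ with $|W|$ minimal, and fix an ordering of
$W$ and certificates. Let $D$ be the directed graph on $W\cup S$ with arcs
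from each $C\in W$ to the targets of its certificate. Each arc comes from an
edge of the cluster graph. For $V\subseteq W$, let $\partial V$ be the set
of vertices outside $V$ that receive an arc from $V$. If $V\neq\emptyset$
and $|\partial V|\leq n/3$, then $(V,\partial V)$ is a trap of order $n$,
with the inherited ordering and certificates. So we may assume
$S=\partial W$, and minimality gives
\begin{equation}\label{eq:expansion}
  |\partial V|>n/3 \qquad\text{whenever } \emptyset\neq V\subsetneq W\,.
\end{equation}

\emph{Any $X,Y\subseteq W$ with $|X|=|Y|\leq n/6$ are linked.} Suppose not,
and apply Menger's theorem to $D$ with directions ignored. It gives a set
$Z$ with $|Z|<|X|$ that meets all paths from $X$ to $Y$. Pick a member of
$X\setminus Z$ and a member of $Y\setminus Z$. They lie in different
connected components of $D-Z$. One of these two components, call it $K$,
contains at most $|S|/2\leq n/6$ members of $S$. The set $V=K\cap W$ is a
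non-empty proper subset of $W$, and $\partial V\subseteq Z\cup(K\cap S)$.
Hence $|\partial V|\leq n/3$, contradicting~\eqref{eq:expansion}.

\emph{Each subset of $S$ is linked with a subset of $W$.} It suffices to
match $S$ into $W$ using arcs of $D$. If this is impossible, Hall's theorem
gives a set $R\subseteq S$ whose set $R'\subseteq W$ of in-neighbours
satisfies $|R'|<|R|$. We have $R'\neq\emptyset$ because $S=\partial W$. We
also have $R'\neq W$, because $|W\cup S|\geq n$ and so
$|W|\geq 2n/3>|R'|$. For $V=W\setminus R'$ we get
$\partial V\subseteq(S\setminus R)\cup R'$. Hence $|\partial V|<|S|$, again
contradicting~\eqref{eq:expansion}.

Now let $X,Y\subseteq W\cup S$ with $|X|=|Y|\leq n$, and fix a bijection
between them. Split its pairs into four groups, according to which of the
two coordinates lie in $S$. Cut each group into as few blocks of size at
most $\lfloor n/6\rfloor$ as possible. Since $n\geq6$, we have
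$\lfloor n/6\rfloor\geq n/12$, so there are at most $12+4$ blocks. Let $X_i$
and $Y_i$ be the two projections of the $i$th block. Each of them is
contained in $W$ or in $S$. In the first case it is linked with itself, and
in the second with some subset of $W$. This defines $X_i',Y_i'\subseteq W$,
which are linked by the first claim.
\end{proof}

\subsection{Defining the Query}

\begin{lemma}\label{lem:mso}
There is an MSO formula $\beta(U)$ over $\nxt$, $\dwn$, $\ptr$ that holds in
a finite interpretation iff colouring $U$ white and the remaining elements
black makes it bad.
\end{lemma}

\begin{proof}
Hanging, being apart, and lying in the same cluster are defined by
reachability, so they are MSO-definable, and so is tidiness. It remains to
express, in tidy interpretations, that there is a trap.

We represent a set of clusters by its union. A set of edges of the cluster
graph is already a set of elements. Hence being linked and $\approx$ are
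MSO-definable. As steps form no cycle, a segment is determined by the set of
its elements. A set $X$ of white elements arises in this way iff any two of
its members are joined, in one direction or the other, by a $\nxt$-path
within $X$. The first and the last element of the segment are then
definable. For a set $X$ of pointers, the set $t(X)$ of their targets is
definable, and $|t(X)|=|X|$ if $X$ is a segment or a fan.

The ordering in Definition~\ref{def:trap} exists iff each non-empty
$V\subseteq W$ has a member that contains a fault of order $n$ with all
targets in $W\cup S$, or a fan of order $n$ with all targets in
$(W\cup S)\setminus V$. Indeed, given the ordering, take the first member of
$V$. Conversely, build the ordering by applying the condition repeatedly to
the set of clusters not yet listed.

Our formula guesses $W$, $S$, and a set $N$ of at least $6$ clusters whose
size is the order $n$. By the above, it only remains to express the
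following conditions, where $X$ is a fan or the numeral of a fault, and $Y$
is the second segment of a fault:
\[
  3|S|\leq|N|\,,\qquad |t(X)|=|N|\,,\qquad
  |t(Y)|<f(|N|)\,,\qquad |t(Y)|=f(|N|)+1\,.
\]
The last two include the requirement that $f(|N|)$ is defined, and the third
covers the case $m=0$. All four are used only positively. We reduce them to
positive uses of ``having the same size''.

The first condition says that $N$ has three disjoint subsets of the same
size as $S$. The second already has the required form. For constants
$0\leq e<q$, we have $|N|\equiv e \pmod q$ iff $N$ splits into $q$ parts of
the same size and $e$ further clusters. A positive Boolean combination of
such statements says that $i$ is the least index for which $q_i$ divides
$|N|$. In that case, split $N$ into $q_i$ parts of the same size and let
$N_1$ be one of them, so that $f(|N|)=p_i|N_1|$. The third condition then
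says that $t(Y)$ splits into $p_i$ parts, each of the same size as some
subset of $N_1$, with at least one of these subsets proper. The fourth says
that $t(Y)$ splits into $p_i$ parts of the same size as $N_1$ and one
further cluster.

Finally, replace ``having the same size'' with $\approx$ everywhere. The
result is an MSO formula. If it holds, then there is a trap, because
$\approx$ implies equal size and occurs only positively. Conversely, if
there is a trap of order $n$, take the trap $(W,S)$ from
Lemma~\ref{lem:connected} and any $N\subseteq W\cup S$ with $|N|=n$. Each
comparison needed to verify this trap is between a subset of $W\cup S$ and a
subset of $N$ of the same size. Such sets are related by $\approx$, so the
formula holds.
\end{proof}

Using two concept names $\White$ and $\Black$, we define
\[
  Q_* \;=\; \forall U\,\big(
  (\White\subseteq U \,\land\, \Black\cap U=\emptyset)\to\beta(U)\big)\,.
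\]
That is, $Q_*$ says that every \emph{compatible} colouring is bad, where a
colouring is compatible if it makes the elements of $\White$ white and those
of $\Black$ black.

\begin{lemma}\label{lem:query}
$Q_*$ is an \hmso query.
\end{lemma}

\begin{proof}
Let $h:\Ii\to\Jj$ with $\Ii,\Jj$ finite and $\Ii\models Q_*$. Take a
compatible colouring of $\Jj$, and give each element $x$ of $\Ii$ the colour
of $h(x)$. This colouring of $\Ii$ is compatible, so it is bad. By
Lemma~\ref{lem:hom}, the colouring of $\Jj$ is bad too.
\end{proof}

The query $Q_*$ mentions no individuals, and the proof does not require $h$
to fix any.

%=====================================================================
\section{Forcing Traps in Finite Models}\label{sec:forcing}

Fix an admissible number $n$ with orbit $n_0,n_1,\dots$, where $n_0=n$. The
\EL KB $\Kk_n$ has the ABox $\{A_1(o)\}$ and the following CIs, for
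$1\leq i\leq n$:
\begin{align*}
  \top&\sqsubseteq\exists\nxt.\top\,, &
  \top&\sqsubseteq\exists\dwn.\top\,, &
  \top&\sqsubseteq\exists\ptr.A_1\,,\\
  A_i&\sqsubseteq\exists\nxt.A_{i+1}\,, &
  A_i&\sqsubseteq\White\,, &
  A_{n+1}&\sqsubseteq\Black\,.
\end{align*}

\subsection{Building a Counter-Model}

Let $P$ be the set of sequences $i_0\dots i_j$ with $j\geq0$ such that $n_j$
is defined and $1\leq i_k\leq n_k$ for all $k\leq j$. The interpretation
$\Hh_n$ has the domain $(P\times P)\cup\{\bullet\}$. We think of $(p,w)$ as
position $w$ in the $p$th \emph{copy} of $P$. Each role is a total function:
\begin{itemize}
\item $\nxt$ maps $(p,w\,i)$ to $(p,w\,(i{+}1))$ if this element exists, and
to $\bullet$ otherwise;
\item $\dwn$ maps $(p,w)$ to $(p,w\,1)$ if this element exists, and to
$\bullet$ otherwise;
\item $\ptr$ maps $(p,w)$ to $(w,1)$, the first element of the $w$th copy;
\item $\nxt$ and $\dwn$ map $\bullet$ to itself, and $\ptr$ maps it to
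$(1,1)$.
\end{itemize}
We interpret $A_i$ as $P\times\{i\}$ for $i\leq n$, $\White$ as the union of
these sets, and $A_{n+1}$ and $\Black$ as $\{\bullet\}$. We identify $o$
with $(1,1)$. Then $\Hh_n$ is a model of $\Kk_n$, and it is finite iff the
orbit of $n$ is finite.

\begin{lemma}\label{lem:honest}
$\Hh_n$ does not satisfy $Q_*$.
\end{lemma}

\begin{proof}
Colour $\bullet$ black and all other elements white. This colouring is
compatible. The clusters are $\{\bullet\}$ and the copies of $P$, and the
steps within each copy form a tree. Elements that are apart occupy different
positions of one copy, so they have different targets. Thus the coloured
interpretation is tidy.

The white elements with an incoming $\dwn$-edge or $\ptr$-edge are those
whose position ends with $1$. So each numeral has the form
$(p,w\,1),\dots,(p,w\,n_j)$, where $w$ has length $j\geq0$. If $f(n_j)$ is
defined, the $\nxt$-path from the $\dwn$-successor of any of these elements
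passes exactly $f(n_j)$ white elements and then reaches $\bullet$. Hence
there are no faults.

Each finite sub-interpretation, with the inherited colouring, is therefore
tidy and has no faults. It has no trap either, because the first cluster of
a trap $(W,S)$ of order $m$ would need a fan with $m$ different targets in
$S$. So no finite sub-interpretation satisfies $Q_*$.
\end{proof}

\subsection{Finding a Trap}

If the orbit is infinite, then a finite tidy model must contain a fault. A
single fault is not enough for a trap, however, so we need a stronger
argument. We show that as long as there are no traps, the faults of each
order can be discarded together with everything that depends on them, and
something still remains.

\begin{lemma}\label{lem:trap}
If the orbit of $n$ is infinite, then $\Kk_n\fentails Q_*$.
\end{lemma}

\begin{proof}
Suppose that some finite model of $\Kk_n$ has a compatible colouring that is
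tidy and has no trap. All white elements are pointers. For each $j\geq0$ we
construct a non-empty set $U_j$ of clusters such that each $C\in U_j$
contains a numeral of value $n_j$ with two properties:
\begin{enumerate}
\item[(a)] each element hanging from an element of the numeral has its
target in $U_j$;
\item[(b)] some path of at least $j$ steps ends in the first element of the
numeral.
\end{enumerate}
For large $j$, property (b) yields a cycle of steps, contradicting tidiness.

Let $U_0$ be the set of all targets. It is non-empty because $o$ is white.
Each target contains an element of $A_1$ with an incoming $\ptr$-edge, and
this element starts a numeral of value $n_0$. Properties (a) and (b) are
trivial.

Given $U_j$, build a list $L$ by appending new clusters from $U_j$ for as
long as possible. A cluster may be appended if it contains a fault of order
$n_j$ with all targets in $U_j$, or a fan of order $n_j$ with all targets
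already in $L$. If $L$ exhausted $U_j$, then $(U_j,\emptyset)$ would be a
trap of order $n_j\geq6$. So $U_{j+1}=U_j\setminus L$ is non-empty.

Take $C\in U_{j+1}$ and its numeral $x_1,\dots,x_{n_j}$. Suppose that from
each $x_i$ hangs an element with its target in $L$. These elements are
pairwise apart and form a fan of order $n_j$, so $C$ would have been
appended. Hence, by (a), there is an index $i$ such that all elements
hanging from $x_i$ have their targets in $U_{j+1}$.

Choose a $\dwn$-successor $y$ of $x_i$. Starting at $y$, follow $\nxt$-edges
until a black element is met or $n_{j+1}+1$ white elements have been seen.
Let $y_1,\dots,y_m$ be the white elements seen. They all hang from $x_i$. If
$m\neq n_{j+1}$, we have found a fault of order $n_j$ in $C$. By (a) its
targets are in $U_j$, so again $C$ would have been appended. Thus
$y_1,\dots,y_m$ is a numeral of value $n_{j+1}$ in $C$. Whatever hangs from
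one of its elements also hangs from $x_i$, which gives (a) for $j+1$. The
path $x_1,\dots,x_i,y_1$ gives (b).
\end{proof}

\subsection{Wrapping Up}

By Lemmas~\ref{lem:honest} and~\ref{lem:trap}, for each admissible $n$ we
have $\Kk_n\not\models Q_*$, and $\Kk_n\fentails Q_*$ iff the orbit of $n$
is infinite. Together with Lemma~\ref{lem:query} and
Fact~\ref{fact:conway}, this proves Theorem~\ref{thm:query}.

For the next section we move the number $n$ into the query. An
interpretation is \emph{total} if each element has a $\nxt$-successor, a
$\dwn$-successor, and a $\ptr$-successor.

\begin{lemma}\label{lem:total}
Given an admissible $n$, one can compute an \hmso query $Q_n$ over $\nxt$,
$\dwn$, $\ptr$, without concept names or individuals, that holds in all
finite total interpretations iff the orbit of $n$ is infinite.
\end{lemma}

\begin{proof}
Let $\alpha_i(x)$ say that $x$ is the end of a path consisting of a
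$\ptr$-edge followed by $i-1$ $\nxt$-edges. Obtain $Q_n$ from $Q_*$ by
replacing $\White$ with $\alpha_1\lor\dots\lor\alpha_n$ and $\Black$ with
$\alpha_{n+1}$. These formulas are preserved by homomorphisms, so $Q_n$ is
an \hmso query. In $\Hh_n$ they define exactly $\White$ and $\Black$. Hence,
if the orbit is finite, $\Hh_n$ is a finite total interpretation violating
$Q_n$. On the other hand, each total interpretation becomes a model of
$\Kk_n$ when $\White$ and $\Black$ are defined as above, $A_i$ is defined by
$\alpha_i$, and some element of $A_1$ is named $o$. If the orbit is
infinite, Lemma~\ref{lem:trap} shows that all finite total interpretations
satisfy $Q_n$.
\end{proof}

%=====================================================================
\section{Classifying Knowledge Bases}\label{sec:kbs}

Fix an \ALCOQ KB $\Kk=(\Tt,\Aa)$. Emptying the concept and role names that
do not occur in $\Kk$ turns a model into a model that is a
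sub-interpretation of the original one. Unless stated otherwise, we
therefore assume that these names are empty.

\subsection{Carriers and Critical Forests}\label{sec:carriers}

A \emph{carrier} is an interpretation that receives a homomorphism from some
model of $\Kk$. We first describe carriers by local conditions.

Let $\cl$ consist of the concepts occurring in $\Kk$, their subconcepts, and
the nominals $\{o\}$ for $o\in\Ind(\Kk)$. A \emph{type} is a subset of $\cl$
that respects the meaning of $\top$, $\neg$, $\sqcap$, and contains $D$
whenever it contains $C$ and $C\sqsubseteq D$ is in $\Tt$. We write $\Tp$
for the set of types, and $\tp(x)$ for the set of concepts from $\cl$
satisfied by an element $x$ of a model. Let
$b=n_{\max}\cdot|\cl|+|\Aa|$, where $n_{\max}\geq1$ bounds the numbers in
$\Kk$.

\begin{definition}[typings]
Let $\Jj$ be an interpretation and
$\Lambda\subseteq\Delta^\Jj\times\Tp$. A \emph{support} of $(d,\tau)$ in
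$\Lambda$ is a multiset of at most $b$ triples $(r,e,\tau')$, with
$(d,e)\in r^\Jj$ and $(e,\tau')\in\Lambda$, such that
\begin{itemize}
\item a triple whose type contains a nominal is not repeated;
\item a concept $({\geq}\,m\ r.C)\in\cl$ belongs to $\tau$ iff at least $m$
of the triples have role $r$ and a type containing $C$;
\item if $\{o\}\in\tau$ and $r(o,o')\in\Aa$, then some triple has role $r$
and a type containing $\{o'\}$.
\end{itemize}
We call $\Lambda$ a \emph{typing} of $\Jj$ if
\begin{enumerate}
\item for each $(d,\tau)\in\Lambda$, the element $d$ satisfies in $\Jj$ all
concept names and nominals from $\tau$;
\item for each $o\in\Ind(\Kk)$, exactly one pair $(o,\tau)\in\Lambda$ has
$\{o\}\in\tau$, and this $\tau$ contains all $A$ with $A(o)\in\Aa$;
\item each pair in $\Lambda$ has a support in $\Lambda$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:typing}
An interpretation $\Jj$ is a carrier iff it has a typing. In that case, some
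model of $\Kk$ has a homomorphism to $\Jj$ under which each element has at
most $b\cdot|\Tp|$ preimages.
\end{lemma}

\begin{proof}
Let $h:\Ii\to\Jj$ with $\Ii\models\Kk$. For each element $x$, select $m$
witnessing edges for each $({\geq}\,m\ r.C)\in\tp(x)$, and the edges from
$x$ required by $\Aa$. These are at most $b$ \emph{selected edges}. They
provide a support of $(h(x),\tp(x))$ in
\[
  \Lambda_h=\{(h(x),\tp(x))\mid x\in\Delta^\Ii\}\,,
\]
so $\Lambda_h$ is a typing.

Conversely, given a typing, take $b$ copies of each pair whose type has no
nominal, and a single copy, named $o$, of the pair whose type contains
$\{o\}$. Interpret concept names according to the types. Give each copy
outgoing edges according to a support of its pair, using different copies
for repeated triples. By induction on concepts, each copy of $(d,\tau)$ has
type $\tau$. So we have built a model of $\Kk$, and mapping the copies of
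$(d,\tau)$ to $d$ is a homomorphism.
\end{proof}

A \emph{forest} is an interpretation in which each anonymous element is
reachable from an individual and has exactly one predecessor, its
\emph{parent}, and each element has at most $b$ anonymous successors, its
\emph{children}. Edges into individuals are not restricted. Descendants and
subtrees are defined using children only.

The \emph{unravelling} $\unr(\Gg)$ of an interpretation $\Gg$ consists of
the paths in $\Gg$ that start in an individual and then visit only anonymous
elements. Paths are sequences of elements, and $\last(v)$ is the final
element of a path $v$. The path $v$ inherits the concept names of
$\last(v)$. For each $r$-successor $e$ of $\last(v)$, it has an $r$-edge to
$ve$ if $e$ is anonymous, and to $e$ otherwise. Thus $\last$ is a
homomorphism that is bijective on the successors of each element. If we keep
only the selected edges of a model and unravel it, all types are preserved.
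Hence each model receives a homomorphism from a model that is a forest.

A forest can be encoded as a labelled tree of bounded branching, by adding a
root above the individuals. The label of an element records its concept
names, its edges to individuals, and the roles on the edge from its parent.
Being a counter-model for an \hmso query is an MSO property of the encoding,
so Fact~\ref{fact:rabin} shows that unrestricted entailment is decidable.

If the encoding has finitely many non-isomorphic subtrees, then the forest
is isomorphic to $\unr(\Gg)$ for a finite $\Gg$. To obtain $\Gg$, merge
anonymous elements that have isomorphic subtrees and the same position among
their siblings. Every element of $\Gg$ then lies in the image of $\last$,
and any additional labels present in the encoding factor through $\Gg$.

\begin{definition}[forks]
A \emph{pruning} of a forest is obtained by deleting a non-empty set of
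anonymous elements that is closed under children. A forest is
\emph{critical} if it is a carrier and none of its prunings is. It
\emph{forks} if it has a non-empty set $X$ of anonymous elements such that
each member of $X$ has two incomparable descendants in $X$. We say that
$\Kk$ \emph{forks} if some critical forest forks.
\end{definition}

Consider the two examples following Theorem~\ref{thm:kb}. For
$\{\top\sqsubseteq\exists r.\top,\ \top\sqsubseteq\exists s.\top\}$, the
tree in which each element has one $r$-child and one $s$-child, with $A$ at
the root $o$, is critical, because in every model all words over $\{r,s\}$
can be read from $o$. So this KB forks. For
$\{\top\sqsubseteq({\geq}\,2\ r.\top)\}$, a forest satisfying $A(o)$ is a
carrier as soon as it has an infinite $r$-path from $o$. Each critical
forest then has a single branch, so this KB does not fork.

\begin{lemma}\label{lem:critical}
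Each forest that is a carrier is critical or has a critical pruning. It is
decidable whether $\Kk$ forks. If it does, there is a finite $\Gg$ such that
$\unr(\Gg)$ is a critical forest that forks.
\end{lemma}

\begin{proof}
Enumerate the anonymous elements of the given forest. Consider them in turn,
and delete the subtree at the current element if what remains is still a
carrier. Let $\Ff$ be the limit. Choose a typing at each stage. There are
countably many elements and finitely many types, so on some subsequence of
stages the set of types at each element is eventually constant. Each
condition on typings concerns one element and its finitely many successors,
so the limit is a typing of $\Ff$. If a pruning of $\Ff$ were a carrier, any
element missing from it would have been deleted in its turn. So $\Ff$ is
critical.

A typing can be guessed with one set variable per type. Hence being a
carrier, being critical, and forking are MSO properties of encoded forests,
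computable from $\Kk$. The remaining claims follow from
Fact~\ref{fact:rabin}.
\end{proof}

\subsection{Bounding Treewidth}

\begin{lemma}\label{lem:thin}
If $\Kk$ does not fork, then each finite model of $\Kk$ receives a
homomorphism from a finite model of $\Kk$ of treewidth less than
$b\cdot|\Tp|\cdot(|\Ind(\Kk)|+3)$.
\end{lemma}

\begin{proof}
Let $\Ii$ be a finite model. It receives a homomorphism from a model that is
a forest and so, by Lemma~\ref{lem:critical}, from a critical forest. Such a
homomorphism can be recorded in the labels and verified in MSO. By
Fact~\ref{fact:rabin}, there is a finite $\Gg$ with a homomorphism to $\Ii$
such that $\unr(\Gg)$ is critical and $\last$ is onto.

By a \emph{component} we mean a strongly connected component of the
anonymous part of $\Gg$. No element $g$ has two different successors in its
own component, since otherwise the paths ending in $g$ would witness that
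$\unr(\Gg)$ forks. So each component is a single element or a simple cycle.

Let $\Jj$ be the restriction of $\unr(\Gg)$ to paths without repeated
elements, with the following edges added: whenever $\last(v)$ has an
anonymous $r$-successor $e$ that already occurs in $v$, we add an $r$-edge
from $v$ to its prefix ending in $e$. Then $\Jj$ is finite and has a
homomorphism to $\Gg$. Its unravelling is isomorphic to $\unr(\Gg)$, so
$\Jj$ is a carrier.

For an anonymous $v$ in $\Jj$, let $\entry(v)$ be the shortest prefix of $v$
that ends in the component of $\last(v)$. An added edge from $v$ closes a
cycle of $\Gg$, and this happens only after $v$ has traversed that whole
cycle. So the edge leads to $\entry(v)$. Assign to each anonymous $v$ the
bag consisting of $v$, its parent, $\entry(v)$, and all individuals. Assign
the bag $\Ind(\Kk)$ to each individual and to a common root above them. This
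is a tree decomposition of $\Jj$, because the elements $v$ with a given
$\entry(v)$ form a path going down from $\entry(v)$. Its bags have size at
most $|\Ind(\Kk)|+3$. Now take the model given by Lemma~\ref{lem:typing} for
$\Jj$, and replace each bag by its preimage.
\end{proof}

\subsection{Simulating Total Roles}

Assume now that $\Kk$ forks. Fix a finite $\Gg$ such that $\Ff=\unr(\Gg)$ is
a critical forest that forks. In this subsection, paths in $\Gg$ denoted by
$\pi$ visit only anonymous elements. A \emph{loop} at $g$ is such a path
from $g$ to $g$ with at least one edge.

Because $\Ff$ is critical, a model mapped to $\Gg$ has to use every path of
$\Ff$. It might use different elements for different paths, though, and we
need the same elements to continue along several loops. We achieve this by
choosing loops that act on types in the same way.

\begin{lemma}\label{lem:loops}
There are three different loops $\pi_\nxt$, $\pi_\dwn$, $\pi_\ptr$ of the
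same length, at the same element $g$ of $\Gg$, with the following property.
For each model $\Ii$ of $\Kk$ and each homomorphism $h:\Ii\to\Gg$, there is
a non-empty set $X\subseteq\Delta^\Ii$ such that for all $x\in X$ and
$r\in\{\nxt,\dwn,\ptr\}$, some path from $x$ to a member of $X$ is mapped by
$h$ onto $\pi_r$.
\end{lemma}

\begin{proof}
\emph{Finding many loops.} Let $X_0$ witness that $\Ff$ forks. For
$v\in X_0$, let $E(v)$ be the set of all $\last(u)$ with $u\in X_0$ a proper
descendant of $v$. Choose $v$ with $E(v)$ minimal under inclusion. Then
$E(u)=E(v)$ for all descendants $u\in X_0$ of $v$. Take a proper descendant
$u\in X_0$ of $v$ and let $g=\last(u)$, so that $g\in E(v)$. The element $u$
has two incomparable descendants in $X_0$, and each of them has a descendant
ending in $g$. This gives loops $\pi,\pi'$ at $g$, neither a prefix of the
other. The loops $\pi\pi'$ and $\pi'\pi$ are different and have the same
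length. Concatenating them in all ways, we get arbitrarily large sets of
loops at $g$ of equal length.

\emph{Choosing three of them.} The \emph{trace} of a typing of $\Gg$ is its
intersection with $\Ind(\Kk)\times\Tp$. For each trace $\theta$, the union
$\Lambda^\theta$ of all typings with trace $\theta$ is a typing with trace
$\theta$. For an edge $(d,e)$ between anonymous elements of $\Gg$ and a set
$Z\subseteq\Tp$, let $\pre^\theta_{de}(Z)$ be the set of types $\tau$ such
that $(d,\tau)\in\Lambda^\theta$ and every support of $(d,\tau)$ in
$\Lambda^\theta$ contains a triple of the form $(s,e,\tau')$ with
$\tau'\in Z$. For a path $\pi=g_0\dots g_m$, let
\[
  \pre^\theta_\pi=\pre^\theta_{g_0g_1}\circ\dots\circ
  \pre^\theta_{g_{m-1}g_m}\,.
\]
The tuples $(\pre^\theta_\pi)_\theta$ belong to a finite monoid, and
concatenation of loops corresponds to multiplication. So three different
loops at $g$ of equal length have the same tuple. Some power of this tuple
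is idempotent. Let $\pi_\nxt,\pi_\dwn,\pi_\ptr$ be the corresponding powers
of the three loops, and let $L$ be their length. They are still different.
The set $Z^\theta=\pre^\theta_{\pi_r}(\Tp)$ does not depend on $r$, and
idempotence gives
\begin{equation}\label{eq:idem}
  \pre^\theta_{\pi_r}(Z^\theta)=Z^\theta
  \qquad\text{for } r\in\{\nxt,\dwn,\ptr\}\,.
\end{equation}

\emph{Defining $X$.} Given $h:\Ii\to\Gg$, let $\theta$ be the trace of the
typing $\Lambda_h$ from the proof of Lemma~\ref{lem:typing}, so that
$\Lambda_h\subseteq\Lambda^\theta$. Let
\[
  X=\{x\in\Delta^\Ii\mid h(x)=g,\ \tp(x)\in Z^\theta\}\,.
\]
The selected edges of any element $x$ give a support in $\Lambda^\theta$.
Hence, if $h(x)=d$ and $\tp(x)\in\pre^\theta_{de}(Z)$, then $x$ has a
successor $y$ with $h(y)=e$ and $\tp(y)\in Z$. Applying this along $\pi_r$
and using~\eqref{eq:idem}, we obtain the required paths from $X$ to $X$.

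\emph{$X$ is non-empty.} Suppose $X=\emptyset$. Write
$\pi_\nxt=g_0\dots g_L$ and $Z_i=\pre^\theta_{g_i\dots g_L}(\Tp)$, so that
$Z_0=Z^\theta$ and $Z_L=\Tp$. Choose $v_0$ in $\Ff$ with $\last(v_0)=g$, and
let $v_i=v_0g_1\dots g_i$. Delete the subtree at $v_L$. Assign to each
remaining element $v$ the following types $\tau$:
\begin{itemize}
\item those with $(\last(v),\tau)\in\Lambda_h$, if $v$ is outside the
subtree at $v_0$;
\item those with $(g_i,\tau)\in\Lambda^\theta$ and $\tau\notin Z_i$, if
$v=v_i$ with $0\leq i<L$;
\item those with $(\last(v),\tau)\in\Lambda^\theta$, otherwise.
\end{itemize}
We claim that this is a typing of the pruned forest. Its first two
conditions are inherited. For the third, we lift supports from $\Gg$, using
that $\last$ is bijective on successors and that $\Lambda_h$ and
$\Lambda^\theta$ agree on individuals. In the first case, lift a support in
$\Lambda_h$. This works also for the parent of $v_0$, because $X=\emptyset$
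means that $\Lambda_h$ puts no type from $Z_0$ at $g$. In the second case,
$\tau\notin\pre^\theta_{g_ig_{i+1}}(Z_{i+1})$, so some support in
$\Lambda^\theta$ uses at $g_{i+1}$ only types outside $Z_{i+1}$. For
$i+1=L$, it does not use $g_{i+1}$ at all. Lift this support. In the third
case, lift any support in $\Lambda^\theta$. By Lemma~\ref{lem:typing}, a
pruning of $\Ff$ is a carrier, which is impossible as $\Ff$ is critical.
\end{proof}

\begin{lemma}\label{lem:thick}
If $\Kk$ forks, then finite entailment of \hmso queries over $\Kk$ is
$\Pi^0_1$-hard.
\end{lemma}

\begin{proof}
Take the loops from Lemma~\ref{lem:loops}, and let $L$ be their length. For
a homomorphism $h:\Ii\to\Gg$, let $\Ii_h$ be the interpretation over $\nxt$,
$\dwn$, $\ptr$ with domain $\Delta^\Ii$ that has an $r$-edge from $x$ to $y$
iff $h$ maps some path from $x$ to $y$ onto $\pi_r$. For an admissible $n$,
let $Q_n'$ say that
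\[
  \Ii_h\models Q_n \quad\text{for every homomorphism } h:\Ii\to\Gg\,,
\]
where $Q_n$ comes from Lemma~\ref{lem:total}, and names not occurring in
$\Kk$ are ignored in $\Ii$. This is an MSO sentence computable from $n$,
since $h$ amounts to a partition of the domain and the edges of $\Ii_h$ are
first-order definable from it. It is an \hmso query. Indeed, given
homomorphisms $h_0:\Ii\to\Jj$ and $h:\Jj\to\Gg$, the map $h_0$ is also a
homomorphism from $\Ii_{h\circ h_0}$ to $\Jj_h$. By Lemma~\ref{lem:total}
and Fact~\ref{fact:conway}, it suffices to show that $\Kk\fentails Q_n'$ iff
$Q_n$ holds in all finite total interpretations.

Suppose that $Q_n$ holds in all of them. Take a finite model $\Ii$ of $\Kk$
and $h:\Ii\to\Gg$. The set $X$ from Lemma~\ref{lem:loops} induces a total
sub-interpretation of $\Ii_h$, so $\Ii_h\models Q_n$. Hence
$\Kk\fentails Q_n'$.

Conversely, let $\Hh$ be a finite total interpretation violating $Q_n$. Fix
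an element $d_0$ of $\Hh$, and an $r$-successor $d\cdot r$ of $d$ for each
element $d$ and each $r\in\{\nxt,\dwn,\ptr\}$. Define
$\sigma:\Delta^\Ff\to\Delta^\Hh$ from the top down. If $v$ is reached from
an ancestor $u$ by a path that $\last$ maps onto $\pi_r$, let
$\sigma(v)=\sigma(u)\cdot r$. Otherwise, let $\sigma(v)=d_0$. This is
unambiguous, because the three loops are different and have the same length.

The \emph{window} of $v$ is the sequence of pairs $(\last(u),\sigma(u))$ for
the $L+1$ longest prefixes $u$ of $v$, or for all of them if there are
fewer, in order of increasing length. Let $\Gg'$ be obtained from $\Ff$ by
merging elements with equal windows. No individual is merged with another
element. The interpretation $\Gg'$ is finite, and it is a carrier because
$\Ff$ is. Both $\last$ and $\sigma$ are well defined on $\Gg'$, and $\last$
is a homomorphism from $\Gg'$ to $\Gg$.

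Consider a path $x_0,\dots,x_L$ in $\Gg'$ that $\last$ maps onto $\pi_r$.
Its elements are anonymous, so each of its edges comes from an edge between
a parent and a child, and advances the window by one pair. The window of
$x_L$ therefore consists of the pairs $(\last(x_i),\sigma(x_i))$ for
$0\leq i\leq L$. As it is the window of an element of $\Ff$, the definition
of $\sigma$ gives $\sigma(x_L)=\sigma(x_0)\cdot r$.

By Lemma~\ref{lem:typing}, there is a finite model $\Ii$ of $\Kk$ with a
homomorphism $h':\Ii\to\Gg'$. Let $h=\last\circ h'$. By the previous
paragraph, $\sigma\circ h'$ maps each $r$-edge of $\Ii_h$ to an $r$-edge of
$\Hh$. Since $Q_n$ is preserved by such maps, $\Ii_h\not\models Q_n$. So
$\Ii$ is a finite counter-model for $Q_n'$.
\end{proof}

\subsection{Wrapping Up}

If $\Kk$ does not fork, then condition~2 of Theorem~\ref{thm:kb} holds by
Lemma~\ref{lem:thin}. If condition~2 holds, then each \hmso query $Q$ with a
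finite counter-model has one of treewidth at most $k$. As $\Kk$ is
expressible in first-order logic, Fact~\ref{fact:courcelle} applied to
$\Kk\land\neg Q$ gives condition~1. Finally, if $\Kk$ forks, then by
Lemma~\ref{lem:thick} the problem in condition~1 is $\Pi^0_1$-complete. So
both conditions are equivalent to $\Kk$ not forking, which is decidable by
Lemma~\ref{lem:critical}. This proves Theorem~\ref{thm:kb}.

%=====================================================================
\section{Outlook}

Closure under homomorphisms and definability in MSO suffice to decide
unrestricted entailment in \ALCOQ, but they do not suffice for finite
entailment even in \EL. Over a fixed \ALCOQ KB, they suffice exactly when
the treewidth of finite counter-models can be bounded independently of the
query. For every other such KB, a decision procedure has to use some further
property of the query language.

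It remains to find out which properties are enough. Our traps have unbounded
treewidth, so the construction says nothing about queries expressible in
both MSO and Datalog. It would also be interesting to extend
Theorem~\ref{thm:kb} to inverse roles and to transitive closure in the
ontology, and so to cover both logics of~\cite{GGGIM20}. Each extension
needs a new idea. With inverse roles, a model mapped to $\Gg$ may follow
edges backwards along paths that do not occur in $\unr(\Gg)$. With
transitive closure, witnesses can be postponed indefinitely, so the limit
argument that produces critical forests no longer applies.

%=====================================================================
\begin{thebibliography}{99}

\bibitem{DLBook}
F.~Baader, I.~Horrocks, C.~Lutz, and U.~Sattler.
\emph{An Introduction to Description Logic}.
Cambridge University Press, 2017.

\bibitem{BS26}
B.~J. Bednarczyk and M.~Swoboda.
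Towards finite satisfiability of PDL with loops.
arXiv:2610.15632, 2026.

\bibitem{BCLW14}
M.~Bienvenu, B.~ten Cate, C.~Lutz, and F.~Wolter.
Ontology-based data access: A study through disjunctive Datalog, CSP, and
MMSNP. \emph{ACM Trans. Database Syst.} 39(4), 2014.

\bibitem{BKR21}
M.~Bodirsky, S.~Kn\"auer, and S.~Rudolph.
Datalog-expressibility for monadic and guarded second-order logic.
In \emph{Proc. ICALP}, 2021. arXiv:2010.05677.

\bibitem{Conway87}
J.~H. Conway.
FRACTRAN: A simple universal programming language for arithmetic.
In \emph{Open Problems in Communication and Computation}, 4--26.
Springer, 1987.

\bibitem{Courcelle90}
B.~Courcelle.
The monadic second-order logic of graphs I: Recognizable sets of finite
graphs. \emph{Inf. Comput.} 85(1):12--75, 1990.

\bibitem{DK19}
D.~Danielski and E.~Kiero\'nski.
Finite satisfiability of unary negation fragment with transitivity.
In \emph{Proc. MFCS}, 2019.

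\bibitem{Diestel}
R.~Diestel. \emph{Graph Theory}, 5th edition. Springer, 2017.

\bibitem{FLOR}
T.~Feller, T.~S. Lyon, P.~Ostropolski-Nalewaja, and S.~Rudolph.
Decidability of querying first-order theories via countermodels of finite
width. arXiv:2304.06348, 2023.

\bibitem{GGGIM20}
T.~Gogacz, V.~Guti\'errez-Basulto, A.~Gutowski, Y.~Ib\'a\~nez-Garc\'ia, and
F.~Murlak.
On finite entailment of non-local queries in description logics.
In \emph{Proc. KR}, 2020. arXiv:2006.16869.

\bibitem{GGIM22}
V.~Guti\'errez-Basulto, A.~Gutowski, Y.~Ib\'a\~nez-Garc\'ia, and F.~Murlak.
Finite entailment of UCRPQs over \ALC ontologies.
In \emph{Proc. KR}, 2022. arXiv:2204.14261.

\bibitem{GGIM24}
V.~Guti\'errez-Basulto, A.~Gutowski, Y.~Ib\'a\~nez-Garc\'ia, and F.~Murlak.
Containment of graph queries modulo schema.
\emph{Proc. ACM Manag. Data} 2(2), 2024.

\bibitem{Mader72}
W.~Mader.
Existenz $n$-fach zusammenh\"angender Teilgraphen in Graphen gen\"ugend
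gro{\ss}er Kantendichte.
\emph{Abh. Math. Sem. Univ. Hamburg} 37:86--97, 1972.

\bibitem{MO25}
J.~Marcinkowski and P.~Ostropolski-Nalewaja.
On the entailment problem for DL-Lite$_{\mathit{core}}$ ontologies and
conjunctive queries with negation. arXiv:2510.23490, 2025.

\bibitem{PTT16}
I.~Penev, S.~Thomass\'e, and N.~Trotignon.
Isolating highly connected induced subgraphs.
\emph{SIAM J. Discrete Math.} 30(1), 2016. arXiv:1406.1671.

\bibitem{Rabin69}
M.~O. Rabin.
Decidability of second-order theories and automata on infinite trees.
\emph{Trans. Amer. Math. Soc.} 141:1--35, 1969.

\bibitem{Rudolph16}
S.~Rudolph.
Undecidability results for database-inspired reasoning problems in very
expressive description logics. In \emph{Proc. KR}, 2016.

\bibitem{RK13}
S.~Rudolph and M.~Kr\"otzsch.
Flag \& check: Data access with monadically defined queries.
In \emph{Proc. PODS}, 2013.

\bibitem{Seese91}
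D.~Seese.
The structure of the models of decidable monadic theories of graphs.
\emph{Ann. Pure Appl. Logic} 53(2):169--195, 1991.

\bibitem{Thomas97}
W.~Thomas.
Languages, automata, and logic.
In \emph{Handbook of Formal Languages}, volume~3, 389--455. Springer, 1997.

\end{thebibliography}

\end{document}
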